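# A Short Proof for the Economic Lot-Sizing Problem with Bounded Inventory and Lost-Sales

Claude

*Autonomous unpublished manuscript*

We consider single-item lot-sizing over $T$ periods with time-varying storage capacities and lost-sales. Production is uncapacitated and has concave costs, while holding and lost-sales costs are linear. Hwang and van den Heuvel solved this problem in $O(T^4)$ time, where arithmetic operations and cost evaluations take unit time. We give a short, self-contained proof of their result, consisting of one exchange argument and one recursion over stock levels. Standard matrix searching evaluates the same recursion in $O(T^3\log T)$ time.

**Keywords:** Economic lot-sizing; Lost-sales; Storage capacity; Dynamic programming

## 1. Introduction

In the *economic lot-sizing problem with bounded inventory and lost-sales* (ELSP-BL), a firm chooses its production in each period and may turn down any part of a demand at a cost. Its stock must always fit in a warehouse of limited size. When space is scarce, it can pay to refuse a customer now and keep the goods for a better one later. The planner therefore has to select among exponentially many sets of demands as well as choose the lot sizes.

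The main result of Hwang and van den Heuvel (2009) is an $O(T^4)$ algorithm for concave production costs, linear holding and lost-sales costs, and arbitrary prices and storage capacities. Their proof cuts a schedule into subplans. It classifies each subplan by whether its two ends are empty or full, and by whether it contains a production or a partial sale. Each class has its own cost formula, supported by precomputed tables and capacity tests.

We prove the same result without this classification. Three observations make that possible.

- If each period is split into a production step and a sales step, then a production and a partial sale become instances of the same event.
- The demands can be ranked once for the whole horizon. Between two moments at which the warehouse is empty or full, all steps but one can be taken to follow the rule "produce nothing and serve exactly the $k$ best demands", for some $k$.
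- For each $k$, this leaves $O(T)$ possible stock levels after each step. A shortest path can therefore move one step at a time, and no subplan ever has to be priced or tested for feasibility.

Table 1 compares the two proofs.

**Table 1.** Two proofs for the general ELSP-BL

| | Hwang and van den Heuvel (2009) | This paper |
|---|---|---|
| Structural statements | Three, with subcases | One, and a direct consequence |
| Rankings of demands | One per pair of periods | One |
| Recursions | Two, coupled, with four branches each | One, with one branch |
| Auxiliary data | Four families of interval quantities | Prefix sums of demands |
| Capacity test | Along each subplan | A bound on each state |
| Running time | $O(T^4)$ | $O(T^4)$, or $O(T^3\log T)$ with matrix searching |

The 2009 report also has faster algorithms for nonincreasing prices and for unlimited storage. We do not reprove those special-case bounds.

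Section 2 reviews related work, and Section 3 gives the model and the structural property. Section 4 proves the $O(T^4)$ bound without using any outside result. Section 5, which is not needed for that proof, improves the running time. Section 6 concludes.

## 2. Literature Review

**Lot-Sizing with Concave Costs.** The basic model is due to Wagner and Whitin (1958). The principle that an extreme schedule has at most one quantity strictly between its bounds in each subplan goes back to Zangwill (1968), Florian and Klein (1971) and, for inventory bounds, Love (1973). Absorbing linear holding costs into the other costs is also standard (Wagelmans et al. 1992). We use both ideas.

**Lot-Sizing with Lost-Sales and Bounded Inventory.** Aksen et al. (2003) treated lost-sales with fixed-charge costs and unlimited storage. The closest work to ours is the report of Hwang and van den Heuvel (2009). The idea of serving the $k$ most profitable demands of a subplan is theirs, and our Property 1 merges and reproves the content of their Properties 1–3. A journal version appeared as Hwang et al. (2013). We have seen only its abstract, so our comparisons refer to the report. Brahimi et al. (2017) survey the area.

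**Dynamic Programming over Stock Levels.** Kırca (1990) generated candidate cumulative production levels forward and backward from regeneration points and ran a dynamic program over them. Mehiri et al. (2026) develop this approach for time-varying production bounds, and Bansal and Günlük (2023) use a related network for the warehouse problem. Applied directly to the ELSP-BL, such a construction produces all subset sums of the demands. Our contribution is to combine it with a single ranking, and to join two levels only if they come from the same threshold $k$.

**Matrix Searching.** Aggarwal and Park (1993) applied the algorithm of Aggarwal et al. (1987) to lot-sizing, and Hwang and van den Heuvel (2012) used matrix searching under inventory bounds. Papadopoulos (2026) searches staircase matrices of stock levels for piecewise concave production costs, in one variant by cutting them into rectangles. Section 5 uses this known technique.

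## 3. Problem Formulation and Optimality

The data and decisions of period $t=1,\dots,T$ are as follows.

- $d_t\ge 0$ is the demand and $u_t\ge 0$ the storage capacity.
- $p_t$ is the production cost, a real concave function on $[0,\infty)$ with $p_t(0)=0$. It may include a setup cost.
- $b_t$ and $h_t$ are the unit lost-sales cost (the selling price) and the unit holding cost.
- $x_t$, $y_t$ and $I_t$ are the production, the lost demand and the final inventory. The quantity sold is $z_t=d_t-y_t$.

We write $h_{s,t}=h_s+\dots+h_t$. An arithmetic operation, a comparison, a table access or an evaluation of $p_t$ takes unit time. The ELSP-BL is

$$\min\ Z=\sum_{t=1}^T\bigl(p_t(x_t)+b_ty_t+h_tI_t\bigr) \tag{1}$$

subject to $I_0=I_T=0$ and, for all $t$,

$$I_{t-1}+x_t+y_t=d_t+I_t,\qquad I_{t-1}+x_t\le u_t,\qquad 0\le y_t\le d_t,\qquad x_t,I_t\ge0. \tag{2}$$

The stock never exceeds the total demand, so we may assume that every $u_t$ is finite.

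We divide the horizon into $n=2T$ *steps*. Step $2t-1$ produces $x_t$, and step $2t$ sells $z_t$. Let $S_j$ be the stock after step $j$, so that $S_0=0$, $S_{2t-1}=I_{t-1}+x_t$ and $S_{2t}=I_t$. Put $U_0=U_n=0$, and $U_j=u_{\lceil j/2\rceil}$ for $0<j<n$. The cost of moving the stock from $w$ to $v$ in one step is

$$
\begin{aligned}
c_{2t-1}(w,v)&=p_t(v-w) &&\text{if } w\le v,\\
c_{2t}(w,v)&=b_t(d_t-w+v)+h_tv &&\text{if } 0\le w-v\le d_t,
\end{aligned}
$$

and is $\infty$ otherwise. Since $I_t\le u_t$ already follows from (2), the ELSP-BL is exactly

$$\min\ \sum_{j=1}^n c_j(S_{j-1},S_j)\quad\text{subject to}\quad 0\le S_j\le U_j,\quad j=0,\dots,n. \tag{3}$$

Next we rank the demands. Substituting $I_t=\sum_{i\le t}(x_i-z_i)$ in (1) gives

$$Z=\sum_t b_td_t+\sum_t\bigl(p_t(x_t)+h_{t,T}\,x_t\bigr)-\sum_t r_tz_t,\qquad\text{where } r_t=b_t+h_{t,T}. \tag{4}$$

List the periods as $\pi[1],\dots,\pi[T]$ by nonincreasing $r_t$, with ties broken arbitrarily. Period $\pi[m]$ and its sales step have *rank* $m$. For $k=0,\dots,T$, we define:

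> **The $k$-rule.** Produce nothing. Sell the whole demand in periods of rank at most $k$, and sell nothing in the other periods.

In a given schedule, call an index $j$ *tight* if $S_j=0$ or $S_j=U_j$. The indices $0$ and $n$ are always tight. If $s<e$ are consecutive tight indices, the steps $s+1,\dots,e$ form a *block*. Every step lies in exactly one block.

**Example 1.** Take $T=4$, $d=(2,3,4,5)$, $b=(1,2,3,4)$, $u=(10,7,9,9)$ and no holding costs. Production is free in period 1 and costs 5 per unit afterwards. Only 7 units can be carried into period 2, so it is optimal to produce 9 units in period 1 and sell $z=(2,0,2,5)$. The stock levels are $S=(0,9,7,7,7,7,5,5,0)$, and the tight indices are $0,3,4,8$. Block $\{1,2,3\}$ follows the 4-rule except for one production. Block $\{4\}$ follows the 0-rule. Block $\{5,\dots,8\}$ follows the 2-rule except for one partial sale.

The same pattern occurs in every instance.

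**Property 1.** *There is an optimal schedule in which, for each block, there is a $k$ such that all steps of the block but at most one follow the $k$-rule.*

**Proof.** Appendix A.

## 4. Lot-Sizing with Bounded Inventory and Lost-Sales: An $O(T^4)$ Algorithm

### 4.1 Candidate Stock Levels

Let $D^k_j$ be the total quantity that the $k$-rule sells in steps $1,\dots,j$. Define

$$L^k_j=\bigl\{\,a+D^k_i-D^k_j\ :\ 0\le i\le n,\ a\in\{0,U_i\}\,\bigr\}\cap[0,U_j]. \tag{5}$$

These are the levels obtained by running the $k$-rule forward or backward from an empty or full warehouse. Each set has at most $4T+2$ elements, and $L^k_0=L^k_n=\{0\}$.

Take a block $s+1,\dots,e$ of the schedule in Property 1, with its number $k$. A step that follows the $k$-rule leaves the quantity $S_j+D^k_j$ unchanged. This quantity therefore changes at most once as $j$ runs from $s$ to $e$, so it always equals $S_s+D^k_s$ or $S_e+D^k_e$. Since $s$ and $e$ are tight, $S_j\in L^k_j$ for all $s\le j\le e$. We have proved the following.

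**Property 2.** *There is an optimal schedule in which, for each step $j$, there is a $k$ with $S_{j-1}\in L^k_{j-1}$ and $S_j\in L^k_j$.*

### 4.2 Computation of $F_j(w)$

Set $F_n(0)=0$. For $j=n,\dots,1$ and $w\in\bigcup_k L^k_{j-1}$, compute

$$F_{j-1}(w)=\min\bigl\{\,c_j(w,v)+F_j(v)\ :\ 0\le k\le T,\ w\in L^k_{j-1},\ v\in L^k_j\,\bigr\}. \tag{6}$$

Then $F_0(0)$ is the least cost of a sequence $S_0,\dots,S_n$ that satisfies the condition in Property 2. Every such sequence obeys the bounds in (3), and by Property 2 one of them is optimal. Hence $F_0(0)$ is the optimal cost, and following the minimizers in (6) yields an optimal schedule.

The sums $D^k_j$ and the sets $L^k_j$ take $O(T^3)$ time to list. For each $j$ we sort the $O(T^2)$ levels, so that equal levels share one table entry. This takes $O(T^3\log T)$ time in total. Recursion (6) then examines at most $2T(T+1)(4T+2)^2$ quadruples $(j,k,w,v)$, each in constant time. This proves the main result.

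**Theorem 1** (Hwang and van den Heuvel 2009). *The ELSP-BL with concave production costs, linear holding and lost-sales costs, and arbitrary prices and storage capacities can be solved in $O(T^4)$ time.*

The proof uses nothing about the finite bounds $U_j\ge0$ except $U_0=U_n=0$. It therefore also covers a variant that the 2009 report leaves aside, in which the storage constraint is $I_t\le u_t$. For that variant, take $U_{2t-1}=u_t+d_t$ for all $t$, and $U_{2t}=u_t$ for $0<t<T$.

## 5. Lot-Sizing with Bounded Inventory and Lost-Sales: An $O(T^3\log T)$ Algorithm

For fixed $j$ and $k$, Section 4 tries all $O(T^2)$ pairs $(w,v)$. Matrix searching avoids this. A real matrix $M$ is *Monge* if
$$M(i,l)+M(i',l')\le M(i,l')+M(i',l)\qquad\text{whenever } i<i' \text{ and } l<l'.$$
Aggarwal et al. (1987) showed that all row minima of an $m\times m'$ Monge matrix, and their positions, can be found in $O(m+m')$ time if each entry is available in constant time.

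**Lemma 1.** *Fix $j$ and $k$, and suppose $F_j$ is known. The values $\min\{c_j(w,v)+F_j(v):v\in L^k_j\}$ for all $w\in L^k_{j-1}$, with their minimizers, can be found in $O(T\log T)$ time.*

**Proof.** Appendix A.

There are $O(T^2)$ pairs $(j,k)$, and taking the minimum over $k$ in (6) adds $O(T^3)$ comparisons. The preprocessing of Section 4.2 takes $O(T^3\log T)$ time, so we obtain the following.

**Theorem 2.** *Under the assumptions of Theorem 1, the ELSP-BL can be solved in $O(T^3\log T)$ time.*

## 6. Conclusion

The general ELSP-BL is a shortest path problem on the stock levels (5). This gives a short proof of the $O(T^4)$ bound and, with matrix searching, an $O(T^3\log T)$ algorithm. The argument needs linear holding and lost-sales costs, because they provide the single ranking in (4). It does not cover concave holding costs. We also leave open whether the logarithmic factor can be removed.

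## Appendix A. Proofs

**Property 1.** *There is an optimal schedule in which, for each block, there is a $k$ such that all steps of the block but at most one follow the $k$-rule.*

**Proof.** Identify a schedule with the vector $(z_{\pi[1]},\dots,z_{\pi[T]},x_1,\dots,x_T)$. The feasible vectors form a nonempty compact set. On this set $Z$ is concave, and it is lower semicontinuous because a concave $p_t$ can jump only upward on leaving $0$. The optimal vectors therefore form a nonempty compact set. Choose the lexicographically largest one, and fix one of its blocks.

A *transfer* adds $\varepsilon$ to the stock change of one step in the block and subtracts $\varepsilon$ from that of another. It moves only the stock levels between these two steps, and none of those is tight. Hence a small transfer is feasible whenever it preserves $x_t\ge0$ and $0\le z_t\le d_t$.

Call a production step *free* if $x_t>0$, and a sales step *free* if $0<z_t<d_t$. The block has at most one free step. Otherwise the transfers of $\varepsilon$ and $-\varepsilon$ between two free steps would both be feasible for small $\varepsilon$. Our schedule is the midpoint of the two results, so by concavity both would be optimal. One of them would be lexicographically larger, a contradiction.

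Let $k$ be the largest rank of a step in the block that sells a positive quantity, or $k=0$ if there is none. Sales steps of the block with rank above $k$ sell nothing. Those with rank below $k$ sell their whole demand. Otherwise we could transfer a small quantity of sales from rank $k$ to a smaller rank, which by (4) would not increase $Z$ and would make the vector lexicographically larger.

Thus a step of the block that breaks the $k$-rule is either a positive production or a partial sale of rank $k$. Any such step is free, so there is at most one. □

**Lemma 1.** *Fix $j$ and $k$, and suppose $F_j$ is known. The values $\min\{c_j(w,v)+F_j(v):v\in L^k_j\}$ for all $w\in L^k_{j-1}$, with their minimizers, can be found in $O(T\log T)$ time.*

**Proof.** Discard the levels $v$ with $F_j(v)=\infty$, and sort both sets. A minimum over an empty set is $\infty$.

If $j=2t$, the required value is
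$$b_t(d_t-w)+\min\{(b_t+h_t)v+F_j(v)\ :\ w-d_t\le v\le w\}.$$
Scan $w$ in increasing order, keeping the levels $v$ of the current window in a balanced search tree keyed by $(b_t+h_t)v+F_j(v)$. Each $v$ enters and leaves at most once, so the scan takes $O(T\log T)$ time.

If $j=2t-1$, we minimize $M(w,v)=p_t(v-w)+F_j(v)$ over $v\ge w$. For $w<w'\le v'<v$, concavity gives
$$p_t(v-w)+p_t(v'-w')\le p_t(v'-w)+p_t(v-w'),$$
since the arguments on the two sides have the same sum and those on the left are the extreme ones. Let $\mu$ be a median of the $N=O(T)$ distinct levels in the two sets. The pairs with $w\le\mu\le v$ form a complete matrix, which is Monge when $w$ is listed in increasing and $v$ in decreasing order. Its row minima take $O(N)$ time.

Every other pair with $w\le v$ has both levels below $\mu$ or both above $\mu$. We treat these two groups recursively and keep the best value found for each $w$. Each group has at most $N/2$ levels, so the total time is $O(N\log N)$. □
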